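# FALSE LIMITS OF THE LINEAR PROGRAMMING METHOD FOR RATIONAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The linear programming method of Har-El and Kaniel can fail from an open set of initial approximations. On $[0,b]$ it does so for every nonconstant $C^1$ function, if the numerator degree $l$ is large and the denominator degree $m$ is positive. Imposing its constraints at all points and with both signs gives the Osborne–Watson method with exact line search. For this method and $l,m\ge2$, the best approximation of type $(l-2,m-2)$ attracts an open set whenever it is nondegenerate and not already best of type $(l,m)$. This condition holds on an open dense subset of $C[a,b]$.

## 1. Introduction

Let $f$ be continuous on $[a,b]$, and let $\Pi_j$ denote the real polynomials of degree at most $j$. Call a pair $(P,Q)\in\Pi_l\times\Pi_m$ *admissible* if $Q>0$ on $[a,b]$. The quotients $P/Q$ form the class $R_{l,m}$. It contains a unique best approximation $R^*$ to $f$ in the maximum norm, whose error we denote by $d^*$.

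Har-El and Kaniel [9] compute $R^*$ by linearizing the error at its local extrema, solving a linear program, and searching along the resulting line. They assert convergence from every start, and suggest more constraint points as a means of acceleration. Their proof takes a convergent subsequence from a bounded sequence in $R_{l,m}$, and overlooks that the denominators may tend to zero at a point. We ask whether the iteration can really be trapped in this way, whether only special functions $f$ allow it, and whether more points would prevent it.

We show that the trap exists for large classes of $f$, including the example computed in [9] (Theorem 1). If every point is used, with both signs, a different trap appears for generic $f$ and all $l,m\ge 2$ (Theorem 2). A pair of poles falls onto the interval, its distance divided by about 3 at each step, and the iterates tend to the best approximation two places back on the diagonal. The rate does not depend on $f$, $l$ or $m$.

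These limits are not local minima, since the problem has none but $R^*$ [1]. The differential correction algorithm converges from any start [2], [5]. Breakdowns of Remes-type algorithms are well known [7], [8]. The method of Theorem 2 is that of Osborne and Watson [11], [13]. The convergence theorems for it and its relatives [3], [6], [10] rest on compactness or regularity assumptions.

The closest earlier results are Wolfe's example of jamming in a feasible direction method [14], and Powell's example of false convergence of Newton's method with exact line search [12], studied further in [4]. There the function is constructed to defeat the method. Here it is given in advance, subject only to the stated hypotheses. We know of no earlier result of this kind for rational approximation.

## 2. The linear programming algorithms

The *defect* of an irreducible $P/Q\in R_{l,m}$ is $\min(l-\deg P,\ m-\deg Q)$, where $\deg0=-\infty$. The function is *nondegenerate* if its defect is zero. Its admissible pair is then unique up to a constant factor. We use Chebyshev's theorem [5]: $R\neq f$ is best if and only if $R-f$ attains its norm with alternating signs at $l+m+2-(\text{defect})$ points or more.

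For an admissible pair write $R=P/Q$, $S=R-f$ and $d=\|S\|$. For a direction $(A,B)\in\Pi_l\times\Pi_m$ put
$$h=\frac{A-RB}{Q},\qquad u=\frac BQ .$$
We call $h$ a *correction*. As long as $(P+\lambda A,Q+\lambda B)$ is admissible, its error is
$$S_\lambda=S+wh,\qquad w=\frac{\lambda}{1+\lambda u}. \tag{1}$$
At each point $w$ is strictly increasing in $\lambda$. Hence $d(\lambda)=\|S_\lambda\|$ is quasi-convex.

The *listed points* are the positive local maxima and negative local minima of $S$, endpoints included. The *box* is the set of directions with all coefficients in $[-1,1]$. The program of [9] is the following.

LINEAR PROGRAMMING PROBLEM (LP1). Maximize $\varepsilon\in[0,d]$ over $(A,B)$ in the box, subject to
$$|S(x)|+h(x)\operatorname{sign}S(x)+\varepsilon\le d\quad\text{at every listed point }x. \tag{2}$$

Using all points and both signs, and dropping the box, gives the program of Osborne and Watson.

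LINEAR PROGRAMMING PROBLEM (LP2). Minimize $\|S+h\|$ over all $(A,B)$ with $B(a)=0$.

The condition $B(a)=0$ is only a normalization, since adding a multiple of $(P,Q)$ to $(A,B)$ does not change $h$.

In either algorithm the next pair is $(P+\lambda_KA,\ Q+\lambda_KB)$, where $\lambda_K$ minimizes $d(\lambda)$ over the admissible values. Write $R^{(K)}=P^{(K)}/Q^{(K)}$ for the iterates and $d_K$ for their errors. The theorems hold whichever solutions and minimizers are chosen.

THEOREM 1. *Let $f\in C^1[a,b]$ be nonconstant. There are $\gamma>0$ and $l_0$ with the following property. Let $l\ge l_0$, and assume either*

(i) *$a=0$ and $m\ge1$, or*

(ii) *$m=l$ and none of the sums $\sum_{j=0}^l\pm a^j$ vanishes.*

*Then $d^*<\gamma$, but from a nonempty open set of initial pairs the algorithm with* LP1 *is defined at every step and has $d_K>\gamma$ for all $K$.*

For $a=-1$, condition (ii) says that $l=m$ is even.

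THEOREM 2. *Let $f\in C[a,b]$ and $l,m\ge2$. Assume that the best approximation $\bar R$ from $R_{l-2,m-2}$ is nondegenerate in that class, and that $\bar R\ne R^*$. Let $\zeta>0$. From a nonempty open set of initial pairs the algorithm with* LP2 *is defined at every step, and:*

(a) *$d_K\to\|\bar R-f\|>d^*$;*

(b) *$Q^{(K)}$ has zeros $y_K\pm i\delta_K$ with $y_K\to y_\infty\in(a,b)$ and $\delta_K\to0$, and for all $K$*
$$\left|\frac{\delta_{K+1}}{\delta_K}-\frac13\right|<\zeta,\qquad \left|\lambda_K-\frac29\right|<\zeta ;$$

(c) *$R^{(K)}\to\bar R$ uniformly on compact subsets of $[a,b]\setminus\{y_\infty\}$.*

## 3. False convergence with LP1

Assume (i) or (ii) throughout this section. We shall find a linear form which is positive on the iterates, and which decreases at a fixed rate along every solution of LP1. This bounds the total length of the steps.

PROPOSITION 1. *Let $x_1\in(a,b]$, $x_1\ne0$. There is $k\ne0$ such that any linear combination of*
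$$A(x_1)-kA(a)\quad\text{and}\quad B(x_1)-kB(a)$$
*attains its maximum over the box on a set of directions whose values $(A(a),B(a))$ cover a neighborhood of the origin. The sign of $k$ can be kept fixed while $x_1$ varies in an interval free of $0$ and $\pm a$.*

PROOF. If $a=0$, take $k=1$. The constant terms of $A$ and $B$ then do not occur in the two forms, and they are the values at $a$.

Otherwise put $t=x_1/a$, and order the indices $0,\dots,l$ so that $t^j$ is nondecreasing. For an index $i$, let $\Delta$ be the sum of $|a|^j$ over the indices after $i$, minus the sum over those before $i$. By (ii), some $i$ has $|\Delta|<|a|^i$. Take $k=t^i$.

For $A=\sum\xi_jx^j$ the first form is $\sum\xi_ja^j(t^j-k)$. It is maximized by $\xi_j=\operatorname{sign}a^j$ after $i$ and $\xi_j=-\operatorname{sign}a^j$ before $i$, with $\xi_i$ arbitrary. Then $A(a)=\Delta+\xi_ia^i$ covers a neighborhood of $0$. The negative of this form, and the form in $B$, are treated in the same way. Finally, the ordering changes only at $t=0,\pm1$. ∎

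PROPOSITION 2. *Let $f\in C^1[a,b]$. Let $U,V$ be polynomials with $V>0$ on $[a,b]$, $V\in\Pi_{m-1}$ and $UV\in\Pi_{l-1}$. Put $E=U-f$ and $\bar d=\|E\|$. Suppose that $|E|=\bar d$ at just one point $x_1\notin\{a,0\}$, where $E$ has sign $\sigma$, and that*
$$E(a)E'(a)>0,\qquad \sigma k\,\bigl(f(a)-f(x_1)\bigr)>2|k|\,\bar d. \tag{3}$$
*Put $\bar Q=N(x-a)V$ and $\bar P=U\bar Q$, with $N$ sufficiently large. For every $\eta>0$ there is a nonempty open set of initial pairs near $(\bar P,\bar Q)$ from which the algorithm is defined at every step and $d_K>\bar d-\eta$ for all $K$.*

PROOF. *Two linear forms.* Put $r_1=U(x_1)$ and
$$g(A,B)=-\sigma\bigl(A(x_1)-r_1B(x_1)\bigr),\qquad \psi(A,B)=\sigma k\bigl(A(a)-r_1B(a)\bigr).$$
Let $\Gamma\ge0$ be the maximum of $g+\psi$ over the box. By (3) there are $r_-<f(a)-\bar d$ and $r_+>f(a)+\bar d$ such that $\sigma k(r-r_1)>0$ on $[r_-,r_+]$. Thus
$$\psi(P,Q)>0\quad\text{for admissible pairs with }R(a)\in[r_-,r_+]. \tag{4}$$

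Proposition 1 applies to $g+\psi$. For a small $\omega>0$ it gives directions $v_\pm=(A_\pm,B_\pm)$ in the box with $g+\psi=\Gamma$ and with values $-\omega(r_\pm,1)$ at $a$. Since $\psi(v_\pm)<0$, for some small $c>0$ we have
$$g(v_\pm)\ge\Gamma+4c,\qquad \pm\bigl(A_\pm(a)-rB_\pm(a)\bigr)<0\quad\text{for }|r-f(a)|\le\bar d. \tag{5}$$
Let $h_\pm$ be the corrections belonging to $v_\pm$, and put $\varepsilon_0=(\Gamma+2c)/\bar Q(x_1)$.

*Choice of constants.* Let $I=[a,a+\kappa]$ and $W=[a,b]\cap[x_1-\kappa,x_1+\kappa]$. We choose, in this order, $\kappa$ small, $N$ large, $\eta$ small, and a small closed ball $\mathcal N$ about $(\bar P,\bar Q)$ in the maximum norm of the coefficients. We require that
$$2\eta\,\bar Q(x_1)\le c/2,\qquad [f(a)-\bar d-\eta,\ f(a)+\bar d+\eta]\subset[r_-,r_+].$$
We claim that the following can be arranged for every admissible pair in $\mathcal N$ with $d\le\bar d+\eta$.

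(A) On $W$ the sign of $S$ is $\sigma$, and $|\bar Q(x_1)\sigma h+g(A,B)|\le c/2$ for all directions in the box. Some listed point of $W$ has $|S|>\bar d-\eta$.

(B) On $I$ we have $\pm h_\pm\le-\varepsilon_0$.

(C) Outside $I\cup W$ we have $|S|+|h|+\varepsilon_0<\bar d-\eta$ for all directions in the box.

(D) The listed points in $I$ all have one sign. If $x\in I$ and $|S(x)|\ge\bar d-\eta$, then $S(x)S'(x)<0$.

Statement (A) follows by continuity, with $\kappa$ independent of $N$. For (B), by (5) the function $\pm(A_\pm-RB_\pm)$ is below a negative constant on $I$, while $Q/\bar Q(x_1)=O(\kappa)$ there. For (C), outside $I\cup W$ the error $S$ is close to $E$, whose modulus stays away from $\bar d$, while $h$ and $\varepsilon_0$ are $O(1/N)$.

To prove (D), write $P=P(a)+(x-a)\tilde P$ and $Q=Q(a)+(x-a)\tilde Q$. Then $\tilde Q>0$, and $\tilde R=\tilde P/\tilde Q$ is $C^1$-close to $U$. With $\tilde E=\tilde R-f$, $r=R(a)$ and $z=Q(a)/Q\in(0,1]$,
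$$S=\tilde E+(r-\tilde R)z,\qquad S'=(1-z)\tilde E'+z\Bigl[(\tilde R-r)\frac{Q'}Q-f'\Bigr]. \tag{6}$$
Suppose $s=E(a)>0$; the other case is symmetric. Put $\mu=\frac14\min(s,\bar d-s)$. We may assume that $\eta\le\mu$, that $\tilde R$ varies by at most $\mu$ on $I$, and that on $I$
$$|\tilde E-s|\le\mu,\qquad \tilde E'>0,\qquad \mu\,Q'/Q>|\tilde E'|+|f'|.$$
The last inequality is possible because $Q'/Q\ge1/(2\kappa)$ on $I$.

If $S$ is negative somewhere in $I$, then $\tilde R-r>2\mu$ on all of $I$. By (6), $S'>0$ on $I$, and only $a$ can be listed. If instead $S\ge0$ on $I$, all listed points there are positive. Finally, if $S(x)\ge\bar d-\mu$ at some $x\in I$, then $(r-\tilde R)z\ge2\mu$ at $x$, and (6) gives $S'(x)<0$. This proves (D).

*The solutions of LP1.* Take $v_+$ or $v_-$ according to the sign of the listed points in $I$. By (5) and (A)–(D), this direction is feasible with $\varepsilon=\varepsilon_0$. So every solution $(A,B,\varepsilon)$ has $\varepsilon\ge\varepsilon_0$. At the listed point supplied by (A), constraint (2) gives $-\sigma h\ge\varepsilon_0-2\eta$. Hence $g(A,B)\ge\Gamma+c$. Since $g+\psi\le\Gamma$, we obtain
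$$\psi(A,B)\le-c,\qquad \sigma h<0\ \text{ on }W. \tag{7}$$

*The iteration.* Consider the admissible pairs in $\mathcal N$ such that $d<\bar d+\eta$, $|S(a)|>\bar d-\eta$, and the distance to the complement of $\mathcal N$ exceeds $\psi(P,Q)/c$. They form an open set. For small $\delta>0$ it contains $(\bar P+\delta r,\ \bar Q+\delta)$ with $r=f(a)+\bar d$, whose error is $(1-z)E+z(r-f)$. We show that a step from this set is defined and ends in it.

By (D) the point $a$ is listed, and (2) with $\varepsilon_0>2\eta$ gives $h(a)\ne0$. Let $\Lambda$ be the interval of admissible $\lambda$ with $d(\lambda)\le d$. By (1), and (2) at a global extremum, $\Lambda$ has no negative elements. By (4) and (7), for $\lambda\in\Lambda$,
$$0<\psi(P+\lambda A,Q+\lambda B)\le\psi(P,Q)-c\lambda .$$
The coefficients move by at most $\lambda$, so the condition on the distance is preserved. In particular $\Lambda$ is bounded, and the corresponding pairs lie in $\mathcal N$.

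The interval $\Lambda$ is also closed. At a limit point admissibility could fail only through $Q(a)+\lambda B(a)=0$. The bound on the error would then force $P(a)+\lambda A(a)=0$, so that $h(a)=0$, which is false. Thus a minimizer $\lambda$ exists.

By (A), (C) and (D), the new error has norm greater than $\bar d-\eta$, and attains it only in $W\cup\{a\}$. If it did not attain it at $a$, then by (1) and (7) a slightly larger $\lambda$ would be better. Hence $|S_\lambda(a)|>\bar d-\eta$. ∎

PROOF OF THEOREM 1. Choose $\gamma>0$ and a closed interval $J\subset(a,b)$ of positive length, free of $0$ and $-a$, on which $|f-f(a)|>6\gamma$. Choose $\varphi\in C^1[a,b]$ with $0<\varphi\le2\gamma$ and $\varphi'(a)>0$, such that $\varphi\le\gamma$ outside $J$ and $\varphi=2\gamma$ somewhere in $J$.

For each $\sigma=\pm1$, approximate $f+\sigma\varphi$ in $C^1$ by a polynomial $U$. If the approximation is close enough, then $E=U-f$ has $E(a)E'(a)>0$ and $\frac32\gamma<\|E\|<3\gamma$, and attains its norm only in $J$, with sign $\sigma$. Take $l_0\ge2$ so large that both polynomials lie in $\Pi_{l_0-1}$ and $\operatorname{dist}(f,\Pi_{l_0})<\gamma$.

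The convex function $U\mapsto\|U-f\|$ on $\Pi_{l_0-1}$ is differentiable almost everywhere, and two extreme points would give two different subgradients. So after a small perturbation each of the two errors has a single extreme point.

Given $l$ and $m$, the product $k(f(a)-f(x_1))$ has one sign for all $x_1\in J$. The polynomial whose $\sigma$ is this sign satisfies (3). Apply Proposition 2 with $V=1$ and $\eta=\gamma/2$. ∎

## 4. False convergence with LP2

Put $n=l+m-4$, $\bar R=\bar P/\bar Q$ with $\bar Q(a)=1$, and $\bar S=\bar R-f$. The defect of $\bar R$ is $0$ in $R_{l-2,m-2}$ and $2$ in $R_{l,m}$. So the longest alternating sequence of extreme points of $\bar S$ has length $n+2$ or $n+3$.

Choose two extreme points of opposite sign with no extreme point between them, and a zero $x_0$ of $\bar S$ between them. Multiplying $f$ by a constant, we may assume that $\|\bar S\|=1$ and that the left point is the positive one. Let $N_-$ and $N_+$ be the greatest lengths of alternating sequences of extreme points to the left and to the right of $x_0$. A sequence of length $N_-$ on the left ends with the sign $+$, and one of length $N_+$ on the right begins with the sign $-$. Hence
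$$N_-+N_+\le n+3. \tag{8}$$

A *state* is an admissible pair together with a zero $y+i\delta$ of $Q$, where $y\in(a,b)$ and $\delta>0$. Put
$$D=(x-y)^2+\delta^2,\qquad t=\frac{x-y}\delta=\tan\frac\theta2 .$$
Let $\mathcal V$ be the span of $\sin\theta$ and $1+\cos\theta$. Since $D\sin\theta=2\delta(x-y)$ and $D(1+\cos\theta)=2\delta^2$, every polynomial in $\Pi_j$ is uniquely $D(C+\tau)$ with $C\in\Pi_{j-2}$ and $\tau\in\mathcal V$. In particular
$$Q=DQ_1,\qquad P=D\bigl(P_1+Q_1(y)\rho\bigr),\qquad \rho=-\alpha\sin\theta+\beta(1+\cos\theta).$$
With $R_1=P_1/Q_1\in R_{l-2,m-2}$ this gives
$$R=R_1+\frac{Q_1(y)}{Q_1}\,\rho,\qquad \beta-i\alpha=\frac{P(y+i\delta)}{2Q(y)}. \tag{9}$$
The algorithm is unaffected by scaling the pair, so we take $Q_1(a)=1$.

PROPOSITION 3. *Suppose that along a sequence of states $y$ converges, $\delta\to0$, $(\alpha,\beta)$ is bounded, and $\limsup\|S\|\le1$. Then $(P_1,Q_1)\to(\bar P,\bar Q)$.*

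PROOF. Normalize for the moment by $\|Q_1\|=1$. The inequality $|P_1+Q_1(y)\rho-fQ_1|\le\|S\|\,Q_1$ shows that $P_1$ is bounded. Away from the limit of $y$ we have $\rho\to0$. So any limit $(P_0,Q_0)$ satisfies $|P_0-fQ_0|\le Q_0$ on $[a,b]$, with $Q_0\not\equiv0$. After cancellation, $P_0/Q_0$ lies in $R_{l-2,m-2}$ and has error at most $1$. It is therefore $\bar R$, and by nondegeneracy $(P_0,Q_0)$ is a positive multiple of $(\bar P,\bar Q)$. ∎

Let $\Sigma$ be the square $|\alpha-1|\le r$, $|\beta|\le r$, where $0<r\le1/10$ will be fixed below. Call a sequence of states *collapsing* if $y\to x_0$, $\delta\to0$, $\limsup\|S\|\le1$, and $(\alpha,\beta)$ converges to a point of $\Sigma$. In limiting formulas, $\alpha$, $\beta$ and $\rho$ denote the limits.

To take limits, regard expressions such as (9) as functions of two independent variables $(x,\theta)$ on the cylinder $[a,b]\times\mathbb T$. Their values on $[a,b]$ are their values on the graph of $\theta(x)$. Along a collapsing sequence these graphs converge in the Hausdorff metric to
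$$X=\bigl([a,b]\times\{\pi\}\bigr)\cup\bigl(\{x_0\}\times\mathbb T\bigr),$$
a segment with a circle attached. If $G$ converges uniformly near $X$ to a continuous function, we write $G^o(x)$ and $G^i(\theta)$ for the restrictions of the limit to the segment and to the circle. Then
$$\|G\|\to\max\bigl(\|G^o\|,\|G^i\|\bigr).$$
For example, $S^o=\bar S$ and $S^i=\rho$.

PROPOSITION 4. *Far enough along a collapsing sequence, the corrections fill the space $\Pi_{l+m}/Q^2$ and* LP2 *has a unique solution. Write it as $A=D(A_1+\tau_A)$, $B=D(B_1+\tau_B)$, and put $T=S+h$. Then $A_1,B_1\to0$, the parts $\tau_A,\tau_B$ converge, and, with $\mu=\alpha^2+\beta^2$,*
$$T^o=\bar S,\qquad u^o=0,\qquad T^i=-\sin2\theta,\qquad u^i=\frac2\mu\bigl(\beta\sin\theta-\alpha(1+\cos\theta)\bigr). \tag{10}$$

PROOF. For any direction put $v=(A_1,B_1,\tau_A,\tau_B)$. This vector lies in a fixed finite-dimensional space, and
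$$h=\frac{A_1+\tau_A-R\,(B_1+\tau_B)}{Q_1}.$$
Suppose that $B(a)=0$ and that $v$ converges. In the limit $B_1(a)=0$ and $h^o=(A_1-\bar RB_1)/\bar Q$. If $h^o=0$, nondegeneracy gives $A_1=B_1=0$, and then
$$h^i=\tau-\rho\,u^i,\qquad u^i=\frac{\tau_B}{\bar Q(x_0)}\in\mathcal V,\qquad \tau=\frac{\tau_A-\bar R(x_0)\tau_B}{\bar Q(x_0)}\in\mathcal V. \tag{11}$$
The product of two nonzero elements of $\mathcal V$ has trigonometric degree $2$. So if also $h^i=0$, then $v=0$. By compactness it follows that $|v|\le\text{const}\cdot\|h\|$ far along the sequence.

The corrections thus form a space of dimension $l+m+1$, which must be all of $\Pi_{l+m}/Q^2$. This is a Haar space. Hence LP2 has a unique solution, and $T$ attains its norm with alternating signs at $l+m+2=n+6$ points. Since $\|h\|\le2\|S\|$, the vectors $v$ are bounded. It is enough to identify the limit of any convergent subsequence.

The function $R_1-R$ is a correction, so $\|T\|\le\|R_1-f\|\to1$. Now
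$$T^o=\bar S+\frac{A_1\bar Q-B_1\bar P}{\bar Q^2},$$
and the numerator lies in $\Pi_n$. Since $\|T^o\|\le1$, the numerator alternates weakly in sign at $n+2$ points, and so vanishes. Thus $h^o=0$, $\|T\|\to1$, and (11) holds. In particular $T^i$ is a trigonometric polynomial of degree at most $2$, with $\|T^i\|\le1$ and $T^i(\pi)=0$.

Pass to a subsequence along which the $n+6$ alternation points converge in the cylinder, with fixed signs. Their limits are points of $X$ where the limit of $T$ is $\pm1$, so they avoid the junction $(x_0,\pi)$. They keep their order: left part of the segment, circle, right part of the segment. Neighbors have distinct limits, since their signs differ.

At most $N_-$ of the limits lie on the left and at most $N_+$ on the right. Those on the circle are critical points of $T^i$, so there are at most four. By (8) there are at least three. If there were exactly three, both side sequences would have full length. Three alternating signs would then stand between a $+$ and a $-$, which is impossible. So there are four, and by (8) at least one side sequence has full length. Either way the signs on the circle, for $\theta$ increasing in $(-\pi,\pi)$, are $-,+,-,+$.

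We conclude by Chebyshev's classical argument. The functions $1-(T^i)^2$ and $(dT^i/d\theta)^2$ have degree at most $4$ and four common double zeros, so they are proportional. Hence $T^i$ is a pure harmonic of frequency $2$ and amplitude $1$. Its zero at $\pi$ and its signs give $T^i=-\sin2\theta$.

By (11), $\rho u^i-\sin2\theta\in\mathcal V$, and this determines $u^i\in\mathcal V$ uniquely. The function in (10) satisfies
$$\rho u^i=\sin2\theta+2\sin\theta-\frac{4\alpha\beta}\mu(1+\cos\theta), \tag{12}$$
so it is the solution. Then $\tau$ is determined as well. ∎

We can now compute the limiting step. From (1), (10) and (12),
$$S^i_\lambda=\frac{\rho+\lambda(\rho u^i+h^i)}{1+\lambda u^i}=\frac{-2\alpha_1t+2\beta_1}{(t-t_0)^2+\kappa^2}. \tag{13}$$
Here $(1+t^2)(1+\lambda u^i)=(t-t_0)^2+\kappa^2$, and
$$\alpha_1=(1-\lambda)\alpha-2\lambda,\qquad \beta_1=\beta\Bigl(1-\lambda-\frac{4\lambda\alpha}\mu\Bigr),\qquad t_0=-\frac{2\lambda\beta}\mu,\qquad \kappa^2=1-\frac{4\lambda\alpha}\mu-t_0^2 .$$
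In the variable $(t-t_0)/\kappa$, the function (13) has the same form as $\rho$, with parameters
$$\alpha'=\frac{\alpha_1}\kappa,\qquad \beta'=\frac{\beta_1-\alpha_1t_0}{\kappa^2}=\chi\beta,\qquad \chi=\frac{1-\lambda-4\lambda\alpha/\mu+2\lambda\alpha_1/\mu}{\kappa^2}.$$
Its norm is therefore
$$F(\lambda)=|\beta'|+\sqrt{\alpha'^2+\beta'^2}.$$

For $(\alpha,\beta)=(1,0)$ we have $\alpha'=(1-3\lambda)/\sqrt{1-4\lambda}$. At $\lambda=2/9$ this gives
$$\kappa=\tfrac13,\qquad t_0=0,\qquad \alpha'=1,\qquad \chi=\tfrac13,\qquad F=1,\qquad \partial F/\partial\lambda=9 .$$
So the spike $-\sin\theta$ reproduces itself at one third of its width, and a small asymmetry $\beta$ is divided by $3$.

We may assume $\zeta<1/6$. By continuity we can choose a closed interval $J$ about $2/9$, and then $r$, so that on $\Sigma\times J$
$$|\lambda-\tfrac29|<\zeta,\qquad |\kappa-\tfrac13|<\zeta,\qquad |t_0|<\tfrac12,\qquad \alpha'>0,\qquad 0<\chi<\tfrac12, \tag{14}$$
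and so that $F$ increases strictly on $J$, from below $1$ to above $1$. Let $\lambda^*=\lambda^*(\alpha,\beta)$ be the root of $F=1$ in $J$. There $\alpha'=\sqrt{1-2|\beta'|}$, so that
$$|\beta'|<r/2,\qquad |\alpha'-1|\le2|\beta'|<r. \tag{15}$$

PROPOSITION 5. *Far enough along a collapsing sequence, $d(\lambda)$ attains its minimum, and the minimizers tend to $\lambda^*$. The new denominator has a zero $\hat y+i\hat\delta$ such that the new state satisfies*
$$\frac{\hat y-y}\delta\to t_0,\qquad \frac{\hat\delta}\delta\to\kappa,\qquad (\hat\alpha,\hat\beta)\to(\alpha',\beta'),$$
*the limits being evaluated at $\lambda^*$.*

PROOF. Since $\kappa^2>0$, the values $\lambda\in J$ are eventually admissible, and $d(\lambda)\to\max(1,F(\lambda))$. Fix $\lambda'<\lambda^*<\lambda''$ in $J$. Eventually $d(\lambda'')>d(\lambda')$, and by quasi-convexity no $\lambda\ge\lambda''$ is a minimizer.

Next we show that $d(\lambda')>\|T\|$. Four alternation points of $T$ tend to $\theta=\pm\pi/4,\pm3\pi/4$, where $|\rho|\le(1+r)/\sqrt2+2r<1$. At these points $h=T-S$ has strictly the sign of $T$. The numerator of $h$ has degree at most $n+4$ and is not zero, so $hT\ge0$ cannot hold at all $n+6$ points. Thus $hT<0$ at an alternation point which stays away from $x_0$. There $u\to0$, so $0<w<1$ for $\lambda=\lambda'$. Since
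$$S_{\lambda'}=T-(1-w)h, \tag{16}$$
we get $|S_{\lambda'}|>\|T\|$ at that point.

Now let $x$ be a point where $|S_{\lambda'}|=d(\lambda')$. Because $F(\lambda')<1$ and $d(\lambda')\to1$, it too stays away from $x_0$, and $0<w(x)<1$. Since $|S_{\lambda'}(x)|>|T(x)|$, (16) shows that $h(x)S_{\lambda'}(x)<0$. By (1), $|S_\lambda(x)|>d(\lambda')$ for all admissible $\lambda<\lambda'$. So the minimum is attained, and only in $[\lambda',\lambda'']$. This proves the first assertion.

Substitute $x=y+\delta t$ in the new pair. By Proposition 4 and (13), locally uniformly for complex $t$,
$$\delta^{-2}(Q+\lambda B)\to\bar Q(x_0)\bigl[(t-t_0)^2+\kappa^2\bigr],$$
$$\delta^{-2}(P+\lambda A)\to\bar Q(x_0)\Bigl[\bar R(x_0)\bigl((t-t_0)^2+\kappa^2\bigr)-2\alpha_1t+2\beta_1\Bigr].$$
Hurwitz's theorem gives a zero of the denominator with $t\to t_0+i\kappa$. The second formula in (9) then gives
$$\hat\beta-i\hat\alpha\to\frac{\beta_1-\alpha_1(t_0+i\kappa)}{\kappa^2}=\beta'-i\alpha'. \qquad ∎$$

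PROOF OF THEOREM 2. For small $\eta>0$ let $\Omega(\eta)$ be the set of states with
$$|y-x_0|+2\delta<\eta,\qquad (\alpha,\beta)\in\operatorname{int}\Sigma,\qquad \|S\|<1+\eta .$$
The corresponding pairs form an open set. It is nonempty: take $(P_1,Q_1)=(\bar P,\bar Q)$, $y=x_0$, $(\alpha,\beta)=(1,0)$ and $\delta$ small.

If $\eta$ is small enough, every state in $\Omega(\eta)$ has the following properties.

1. The corrections fill $\Pi_{l+m}/Q^2$, the step is defined, and every minimizer lies in $J$.
2. The new state has $|\hat\delta/\delta-\frac13|<\zeta$, $|\hat y-y|<\delta$ and $(\hat\alpha,\hat\beta)\in\operatorname{int}\Sigma$.
3. On $[a,b]$ we have $-5\le u\le1$ and $\frac23\le\bar Q/Q_1\le2$.
4. The function $|R_1-f|$ attains its maximum only at distance more than $2\eta$ from $x_0$.

Indeed, counterexamples with $\eta\to0$ would contain a collapsing sequence, contrary to Propositions 3–5, (14) and (15). Fix such an $\eta$.

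The error does not increase, and $|\hat y-x_0|+2\hat\delta<|y-x_0|+2\delta$. So the iteration never leaves $\Omega(\eta)$. Moreover $\delta_K\to0$ geometrically and $y_K$ converges. This proves (b).

Let $e_K$ be the minimum in LP2, and let $M_K=\|R_1-f\|\ge1$ for the $K$th state. For $\lambda=1/10$, property 3 gives $1/11\le w\le1/5$. As $S_\lambda=(1-w)S+wT$,
$$d_{K+1}\le d_K-\tfrac1{11}(d_K-e_K).$$
Hence $d_K-e_K\to0$.

Put $\omega=\bar Q/(2Q_1)$, which takes values in $[\frac13,1]$. The function $R_1-R+\omega(\bar R-R_1)$ lies in $\Pi_{l+m}/Q^2$. Using it as a correction,
$$e_K\le\|(1-\omega)(R_1-f)+\omega\bar S\|\le\tfrac23M_K+\tfrac13 .$$
By property 4 and (9), $1\le M_K\le d_K+O(\delta_K)$. So $d_\infty=\lim d_K$ satisfies $1\le d_\infty\le\frac23d_\infty+\frac13$, that is, $d_\infty=1$. This is (a). Proposition 3 and (9) now give (c). ∎

## 5. Application

The hypothesis of Theorem 2 is mild. For $m=2$ it says only that $R^*\notin\Pi_{l-2}$. In general it holds whenever the best approximations of both types $(l-2,m-2)$ and $(l,m)$ are nondegenerate.

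This is so on an open dense subset of $C[a,b]$. For $j\ge 1$, nondegeneracy in type $(i,j)$ means that $f$ is strictly closer to $R_{i,j}$ than to $R_{i-1,j-1}$ (read $\{0\}$ if $i=0$), which is an open condition. For density, we may suppose that $f$ is not in the smaller class. Let $R_0$ be its best approximation there. Multiply $f-R_0$ by a continuous factor close to $1$, which equals $1$ at just the required number of alternation points and is smaller elsewhere. Then $R_0$ is still best in the smaller class, but is one point short in the larger.

The box plays no part in Theorem 2. By Proposition 4, with the scaling $Q(a)=1$ the coefficients of $A$ and $B$ are as small as we please throughout $\Omega(\eta)$ when $\eta$ is small.

EXAMPLE. Take the problem computed in [9]: $f(x)=\sin x$ on $[-1,1]$, with $l=m=4$. The error reported there is about $2.4\cdot10^{-8}$.

(i) For LP1 take $U=\frac x2-\frac25$ and $V=1+3x^2$. Then $E'<0$ on $[-1,1]$ and $E(-1)<0$. We have $x_1=1$, $\sigma=-1$, $k=1$ and $\bar d=\sin1-\frac1{10}=0.7414\ldots$, so (3) holds.

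Here $N=1$ suffices. A large $N$ was needed only to make $\varepsilon_0<d$ and to satisfy (2) outside $I\cup W$. But $\Gamma/\bar Q(1)=4.4/8<\bar d$, and there are no listed points outside $I\cup W$. Thus for all small $\delta>0$ the algorithm of [9], started at or near the pair
$$P=(1+x)(1+3x^2)\Bigl(\frac x2-\frac25\Bigr)-\frac\delta{10},\qquad Q=(1+x)(1+3x^2)+\delta,$$
never brings the error below $0.74$.

(ii) For LP2, uniqueness shows that $\bar R$ is odd, so $\bar R=cx/(1+c'x^2)$. The function $cx-\sin x$ has at most three zeros in $[-1,1]$, and only one if $c=0$. By Chebyshev's theorem $c$ and $c'$ are therefore nonzero, and $\bar R$ is nondegenerate. Since $x/\sin x$ is a strictly convex function of $x^2$, the error $\bar S$ has at most five zeros. It would need seven for $\bar R=R^*$. So Theorem 2 applies, and an open set of iterations of type $(4,4)$ ends at the best approximation of type $(2,2)$.

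Theorem 2 applies even when $f\in R_{l,m}$. For $f(x)=x$ on $[-1,1]$ and $l=m=2$, start at or near $-2\delta x/(x^2+\delta^2)$ with $\delta$ small. The iterates tend to $0$ away from one point and their errors tend to $1$, although $d^*=0$.

Both theorems concern exact computation on the whole interval. We have not decided whether the algorithm with LP2 always converges when $l\le1$ or $m\le1$.
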